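\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ns}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\Tb}{\bar{\mathcal T}}
\newcommand{\Vm}{V^{\max}}
\newcommand{\Rm}{R^{\max}}
\newcommand{\inh}{\epsilon_{\mathrm{INH}}}
\newcommand{\std}{\epsilon_{\mathrm{STD}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Scalable Multi-Agent Fitted Q-Iteration:\\
A Corrected Guarantee and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline Multi-Agent Reinforcement Learning (MARL), agents can avoid working
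on the joint state space by learning from the states of their neighbors only.
Zamboni, Brunetti and Restelli proposed an algorithm of this kind, SCAM-FQI,
and stated a high-probability bound on its suboptimality. We show that this
bound is false as printed, and we give a short, self-contained proof of a
corrected bound, with the same concentrability assumption and the same error
quantities. The proof looks only at the last regression. It uses one
telescoping identity and one exponential-moment estimate, and it propagates no
errors across iterations. Its statistical term is smaller than the printed one
by a factor of the horizon. The bias and approximation terms have to change,
as we show on explicit games. A few more lines cover the customary definition
of the inherent Bellman error.
\end{abstract}

\section{Introduction}

Offline Reinforcement Learning seeks good policies from a fixed batch of
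transitions. With many agents, the joint state space quickly becomes too large
to learn on. SCAM-FQI~\cite{zbr} addresses this by letting each agent run
Fitted Q-Iteration (FQI)~\cite{ernst} on the states it receives through an
information-sharing graph. The main result of that work
\cite[Theorem~3.3]{zbr} bounds the loss of the learned policy against the
centralized optimum. Its proof follows the single-agent
analysis~\cite{ajks,chen,munos}: it tracks the distance to $Q^\star$ through
all iterations, under a changing distribution, and then quotes a least-squares
generalization bound.

That theorem cannot be proved as stated. It predicts that the cost of missing
information vanishes as the number of iterations grows, and a two-agent game
shows that no local policy can achieve this. We therefore prove a
\textbf{corrected statement} (Theorem~\ref{thm:main}), and show in
Section~\ref{sec:examples} why the corrections are needed. The proof is simpler
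than the usual one in two respects. First, the inherent Bellman error, as
defined in~\cite{zbr}, already controls the Bellman residual of the last
iterate, so the recursion can be dropped. Second, comparing each candidate
regressor directly with the best one bounds the regression error in norm, with
no quadratic inequality to solve and no concentration theorem to quote.

The tools are known, and we prove what we use. The passage from Bellman
residual to performance is Theorem~2 of Xie and Jiang~\cite{xie}, with
antecedents in~\cite{munos,williams}. Bounding the variance of a difference of
squared losses inside an exponential moment is the classical Bernstein-type
argument for least squares; see~\cite{barron}. What we add is the reduction to
the last regression, the corrected bound, and the counterexamples.

\medskip\noindent\textbf{Notation.}~~For a distribution $\beta$ we write
$\norm{f}_{p,\beta}=(\E_\beta|f|^p)^{1/p}$. The plain $\norm{\cdot}_1$ and
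$\norm{\cdot}_\infty$ are the $\ell_1$ and supremum norms. Inequalities between
functions or measures are pointwise. A function of some coordinates of $(s,a)$
is also regarded as a function of $(s,a)$.

\section{Problem Setting}

We consider a finite \textbf{Markov Game} with $N$ agents, states
$\mathcal S=\times_i\mathcal S_i$, actions $\mathcal A=\times_i\mathcal A_i$,
transitions $\Pb$, reward $r=\sum_ir_i\in[0,\Rm]$ and discount
$\gamma\in(0,1)$. Let $\Vm=\Rm/(1-\gamma)$. Agent $i$ sees the states
$s_{\Ns_i}$ of its neighborhood $\Ns_i$, and we write $x_i=(s_{\Ns_i},a_i)$.
Its \emph{local model} consists of a reward $\bar r_i(x_i)$ and a kernel
$\Pb^i(\cdot|x_i)$ on $\mathcal S_{\Ns_i}$. The centralized and local
\emph{Bellman operators} are
\[
\T f(s,a)=r(s,a)+\gamma\,\E_{\Pb(\cdot|s,a)}\max_{a'}f(s',a'),\qquad
\Tb^if_i(x_i)=\bar r_i(x_i)+\gamma\,\E_{\Pb^i(\cdot|x_i)}
\max_{a_i'}f_i(s'_{\Ns_i},a_i').
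\]
For a policy $\pi$ started from $s_0\sim\mu$, the value and the occupancy are
\[
V^\pi_\mu=\E\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad
d^\pi_\mu(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a).
\]
Let $Q^\star$ be the fixed point of $\T$ and $\pi^\star$ a greedy policy for
it. The optimal value is
$V^\star_\mu=V^{\pi^\star}_\mu=\E_\mu\max_aQ^\star(s,a)$.\footnote{The
statements in~\cite{zbr} define $V^\pi_\mu$ by averaging $Q^\pi$ over
$d^\pi_\mu$. Their proof starts from the performance difference identity for
the usual value, which is the one we adopt. Our first counterexample works for
either definition.}

\section{Towards a Simple Analysis of Scalable Offline MARL}

We first recall the data model, the algorithm and the printed claim. We then
bound the loss by local Bellman residuals, bound the regression error, and
combine the two.

\paragraph{Data Collection:} Fix a distribution $\nu$ on
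$\mathcal S\times\mathcal A$. Agent $i$ holds $n$ i.i.d.\ tuples
$(x_{i,t},\bar r_{i,t},s'_{\Ns_i,t})$, where $x_{i,t}$ follows the marginal of
$\nu$. Given $x_{i,t}$, the reward $\bar r_{i,t}\in[0,\Rm]$ has mean
$\bar r_i(x_{i,t})$ and the next state has law $\Pb^i(\cdot|x_{i,t})$. The range
of the local rewards is left implicit in~\cite{zbr}. Different agents' datasets
may be dependent. In particular, they may be projections of one joint dataset,
in which case $\bar r_i$ and $\Pb^i$ are conditional averages under $\nu$. As
in~\cite{zbr}, \emph{concentrability} means that
\begin{equation}\label{eq:conc}
d^\pi_\mu\le C\nu\quad\text{for every policy }\pi .
\end{equation}
Writing $\Pb_{\Ns_i}$ for the marginal of $\Pb$ on $\mathcal S_{\Ns_i}$, we
measure the bias of the local models by
\[
\epsilon_r=\sum_i\norm{r_i-\bar r_i}_{1,\nu},\quad
\epsilon_\Pb=\sum_i\E_\nu\norm{\Pb_{\Ns_i}(\cdot|s,a)-\Pb^i(\cdot|x_i)}_1,\quad
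B=\epsilon_r+\gamma\Vm\epsilon_\Pb .
\]

\paragraph{Offline Iteration:} Agent $i$ has a finite class $\F_i$ of at most
$|\F|$ functions of $x_i$ with values in $[0,\Vm]$. (For the class of all such
functions, $|\F|=\infty$ and the claim below is empty.) From any
$\hat q^0_i\in\F_i$, SCAM-FQI computes
\[
\hat q^k_i\in\argmin_{f\in\F_i}\sum_{t=1}^n
\Big(f(x_{i,t})-\bar r_{i,t}
-\gamma\max_{a_i'}\hat q_i^{k-1}(s'_{\Ns_i,t},a_i')\Big)^2,
\qquad
\pi^k_i(s_{\Ns_i})\in\argmax_{a_i}\hat q^k_i(s_{\Ns_i},a_i).
\]
We put $\hat q^k=\sum_i\hat q^k_i$ and $\pi^k=(\pi^k_i)_i$. The inherent Bellman
error of~\cite{zbr}, taken for the worst agent, is
\[
\inh=\max_i\ \min_{f'\in\F_i}\ \max_{f\in\F_i}\ \norm{f'-\Tb^if}^2_{2,\nu}.
\]
The printed claim is that, with probability $1-\delta$,
\begin{equation}\label{eq:printed}
\begin{split}
V^\star_\mu-V^{\pi^K}_\mu\le{}&\frac{2\gamma^{K-1}}{1-\gamma}
\Big(\gamma\Vm+\sqrt C\epsilon_r+\frac{\sqrt C\gamma}{1-\gamma}\epsilon_\Pb\Big)\\
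&+\frac{2N}{(1-\gamma)^2}
\Bigg(\sqrt{\frac{22C(\Vm)^2\ln(|\F|KN/\delta)}{n}}+\sqrt{20\inh}\Bigg).
\end{split}
\end{equation}

\paragraph{Convergence Guarantees:} The first step is deterministic.

\begin{lemma}[Residual Bound]\label{lem:residual}
Assume~\eqref{eq:conc}. Let $q_i\in\F_i$ satisfy
$\norm{\Tb^iq_i-q_i}_{2,\nu}\le\epsilon$ for all $i$, and let $\hat\pi$ be a
policy in which each agent $i$ is greedy for $q_i$. Then
\[
V^\star_\mu-V^{\hat\pi}_\mu\le\frac{2}{1-\gamma}\big(CB+N\sqrt C\,\epsilon\big).
\]
\end{lemma}

\begin{proof}
Let $f=\sum_if_i$ and $g=\sum_ig_i$ with $f_i,g_i\in\F_i$. Each summand involves
only its own agent's action, so $\max_af=\sum_i\max_{a_i}f_i$. The $i$-th
maximum is a function of $s_{\Ns_i}$ with values in $[0,\Vm]$. Hence
\[
\Big|\T f-\sum_i\Tb^if_i\Big|\le
\sum_i\big(|r_i-\bar r_i|+\gamma\Vm\norm{\Pb_{\Ns_i}-\Pb^i}_1\big),
\]
and the right side has $\nu$-mean $B$. For a distribution $\beta\le C\nu$ we
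have $\norm{\cdot}_{1,\beta}\le C\norm{\cdot}_{1,\nu}$ and
$\norm{\cdot}_{1,\beta}\le\norm{\cdot}_{2,\beta}\le\sqrt C\norm{\cdot}_{2,\nu}$,
so
\begin{equation}\label{eq:transfer}
\norm{\T f-g}_{1,\beta}\le CB+\sqrt C\sum_i\norm{\Tb^if_i-g_i}_{2,\nu}.
\end{equation}
Next, for any function $q$ put $v(s)=\max_aq(s,a)$. Under any policy $\pi$, the
terms in $v$ telescope in
$\sum_t\gamma^t\big(r(s_t,a_t)+\gamma v(s_{t+1})-v(s_t)\big)$. Taking
expectations gives
\begin{equation}\label{eq:telescope}
(1-\gamma)\big(V^\pi_\mu-\E_\mu v\big)=\E_{d^\pi_\mu}[\T q-v].
\end{equation}
Take $q=\sum_iq_i$. Then $v\ge q$, with equality at the actions of $\hat\pi$.
Subtracting~\eqref{eq:telescope} for $\hat\pi$ from~\eqref{eq:telescope} for
$\pi^\star$ yields
\[
(1-\gamma)\big(V^\star_\mu-V^{\hat\pi}_\mu\big)\le
\E_{d^{\pi^\star}_\mu}[\T q-q]+\E_{d^{\hat\pi}_\mu}[q-\T q].
\]
Bound both terms by~\eqref{eq:transfer} with $f=g=q$.
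\end{proof}

The second step concerns a single regression.

\begin{lemma}[Least Squares Bound]\label{lem:ls}
Let $(x_t,y_t)_{t\le n}$ be i.i.d.\ copies of $(x,y)$ with $y\in[0,\Vm]$. Let
$g(x)=\E[y|x]$, and let $\norm{\cdot}$ be the $L^2$ norm for the law of $x$. Let
$\mathcal H$ be a finite class of $[0,\Vm]$-valued functions and $\alpha>0$.
Except with probability at most
$|\mathcal H|\exp\big(-n\alpha^2/(3\Vm)^2\big)$, every minimizer $\hat h$ of
$\sum_t(h(x_t)-y_t)^2$ over $\mathcal H$ satisfies
\[
\norm{\hat h-g}\le\min_{h\in\mathcal H}\norm{h-g}+\alpha .
\]
\end{lemma}

\begin{proof}
Rescale so that $\Vm=1$. Let $h^\circ$ attain the minimum $b$ on the right, and
fix $h\in\mathcal H$ with $c:=\norm{h-g}>b+\alpha$. The variable
\[
Z=(h(x)-y)^2-(h^\circ(x)-y)^2=(h(x)-h^\circ(x))\,(h(x)+h^\circ(x)-2y)
\]
satisfies $|Z|\le1$, $\E Z=c^2-b^2$ and
$\E Z^2\le4\norm{h-h^\circ}^2\le4(c+b)^2$. Put
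$\lambda=\frac29\cdot\frac{c-b}{c+b}$. For $|u|\le\frac29$, the exponential
series gives
$e^{-u}\le1-u+\frac{u^2}{2(1-|u|/3)}\le1-u+\frac9{16}u^2$. Therefore
\[
\E e^{-\lambda Z}\le1-\tfrac29(c-b)^2+\tfrac19(c-b)^2\le e^{-\alpha^2/9}.
\]
If $h$ is a minimizer, then $\sum_tZ_t\le0$. By Markov's inequality this has
probability at most $(\E e^{-\lambda Z})^n\le e^{-n\alpha^2/9}$. Sum over $h$.
\end{proof}

A triangle inequality now joins the two lemmas.

\begin{theorem}[Corrected SCAM-FQI Guarantee]\label{thm:main}
Let $\delta\in(0,1)$ and $\alpha=\Vm\sqrt{18\ln(|\F|N/\delta)/n}$. With
probability at least $1-\delta$, for all $K\ge1$ and all $\mu$ and $C$
satisfying~\eqref{eq:conc},
\begin{equation}\label{eq:main}
V^\star_\mu-V^{\pi^K}_\mu\le
\frac{2C}{1-\gamma}\big(\epsilon_r+\gamma\Vm\epsilon_\Pb\big)
+\frac{2N\sqrt C}{1-\gamma}\big(\alpha+3\sqrt{\inh}\big).
\end{equation}
\end{theorem}

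\begin{proof}
For each $i$ and each fixed $f\in\F_i$, apply Lemma~\ref{lem:ls} to the targets
$\bar r_{i,t}+\gamma\max_{a_i'}f(s'_{\Ns_i,t},a_i')$. They lie in $[0,\Vm]$ and
have conditional mean $\Tb^if$. The total failure probability is at most
$N|\F|^2\big(\delta/(|\F|N)\big)^2\le\delta$. Outside this event the conclusion
holds for every $f\in\F_i$, including the data-dependent $\hat q_i^{k-1}$. Thus,
for all $i$ and $k\ge1$,
\begin{equation}\label{eq:event}
\norm{\hat q_i^k-\Tb^i\hat q_i^{k-1}}_{2,\nu}\le
\alpha+\min_{h\in\F_i}\norm{h-\Tb^i\hat q_i^{k-1}}_{2,\nu}.
\end{equation}
By the definition of $\inh$, a single $h_i\in\F_i$ lies within $\sqrt{\inh}$ of
$\Tb^if$ for every $f\in\F_i$. Hence
\begin{align*}
\norm{\hat q_i^K-\Tb^i\hat q_i^K}_{2,\nu}
&\le\norm{\hat q_i^K-\Tb^i\hat q_i^{K-1}}_{2,\nu}
+\norm{\Tb^i\hat q_i^{K-1}-h_i}_{2,\nu}+\norm{h_i-\Tb^i\hat q_i^K}_{2,\nu}\\
&\le\alpha+3\sqrt{\inh},
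\end{align*}
and Lemma~\ref{lem:residual} gives~\eqref{eq:main}.
\end{proof}

The bound differs from~\eqref{eq:printed} in three ways. $(i)$ The statistical
term is at most $1-\gamma$ times the printed one, the initialization term is
gone, and one event serves all $K$. $(ii)$ The bias term does not decay with
$K$ and carries $C$ in place of $\sqrt C$; its factor $\gamma\Vm$ is the printed
$\gamma/(1-\gamma)$ when $\Rm=1$. $(iii)$ The approximation term acquires a
factor $\sqrt C$ and sheds a factor $1/(1-\gamma)$. In particular,
\eqref{eq:main} implies~\eqref{eq:printed} exactly as printed whenever
$\epsilon_r=\epsilon_\Pb=0$ and either $\inh=0$ or $9C(1-\gamma)^2\le20$.

\paragraph{The Role of the Quantifiers in the Inherent Bellman Error.}
The number of iterations is absent from~\eqref{eq:main} because $\inh$ is a
demanding quantity: it is small only if all the images $\Tb^if$ are close to
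each other. The customary definition~\cite{chen}, which may be the one intended
in~\cite{zbr}, exchanges the minimum and the maximum:
\[
\std=\max_i\ \max_{f\in\F_i}\ \min_{f'\in\F_i}\ \norm{f'-\Tb^if}^2_{2,\nu}
\ \le\ \inh .
\]
With $\std$, assumption~\eqref{eq:conc} is too weak for the printed dependence
on the horizon (Section~\ref{sec:examples}), so we use its customary per-step
form~\cite[Assumption~1]{chen}. Call $\beta$ \emph{admissible} if it is the law
of $(s_t,a_t)$ for some $t$ and some, possibly non-stationary, policy started
from $\mu$. The estimates above then combine with the classical contraction
argument~\cite{chen,munos}, which we write in a single seminorm.

\begin{theorem}\label{thm:std}
On the event of Theorem~\ref{thm:main}, if $\beta\le C\nu$ for every admissible
$\beta$, then for all $K\ge1$,
\[
V^\star_\mu-V^{\pi^K}_\mu\le
\frac{2\gamma^K}{1-\gamma}\norm{Q^\star-\hat q^0}_\infty
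+\frac{2\eta}{(1-\gamma)^2},
\qquad \eta:=CB+N\sqrt C\big(\alpha+\sqrt{\std}\big).
\]
Here $\norm{Q^\star-\hat q^0}_\infty$ is at most $\Vm$ if $\hat q^0\le\Vm$, and
at most $N\Vm$ in general.
\end{theorem}

\begin{proof}
Let $\norm{\cdot}_*$ be the supremum of $\norm{\cdot}_{1,\beta}$ over admissible
$\beta$. We have $|\T f-\T g|\le\gamma\E_{s'}\max_{a'}|f-g|(s',a')$, and one more
transition followed by the maximizing action preserves admissibility. So
$\norm{\T f-\T g}_*\le\gamma\norm{f-g}_*$. By~\eqref{eq:transfer}
and~\eqref{eq:event}, $\norm{\T\hat q^{k-1}-\hat q^k}_*\le\eta$. Hence
$e_k=Q^\star-\hat q^k$ obeys $\norm{e_k}_*\le\gamma\norm{e_{k-1}}_*+\eta$, and
$\norm{e_K}_*\le\gamma^K\norm{e_0}_\infty+\eta/(1-\gamma)$. Finally,
use~\eqref{eq:telescope} with $q=Q^\star$, and then the greediness of $\pi^K$
for $\hat q^K$:
\begin{align*}
(1-\gamma)\big(V^\star_\mu-V^{\pi^K}_\mu\big)
&=\E_{s\sim d^{\pi^K}_\mu}\big[Q^\star(s,\pi^\star(s))-Q^\star(s,\pi^K(s))\big]\\
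&\le\E_{s\sim d^{\pi^K}_\mu}\big[e_K(s,\pi^\star(s))-e_K(s,\pi^K(s))\big]
\le2\norm{e_K}_* .
\end{align*}
The last step holds because both pairs follow mixtures of admissible laws.
\end{proof}

\section{Corroboration by Counterexamples: Three Small Games}
\label{sec:examples}

None of the proofs above depends on this section. Throughout it, $\Rm=1$ and the
local models are the conditional averages under $\nu$. For a fixed game and
class, the right side of~\eqref{eq:printed} tends to
$2N\sqrt{20\inh}/(1-\gamma)^2$ as $n=K\to\infty$.

\paragraph{Guessing a Hidden Bit.} Two agents share nothing: $\Ns_i=\{i\}$.
Agent $i$ has state $(b_i,w_i)\in\{0,1\}^2$, action $a_i\in\{0,1,\bot\}$ and
reward $r_i=w_i/2$. At each step the bits $b_1',b_2'$ are drawn afresh,
independently and uniformly, and $w_i'=\one\{a_i=b_{3-i}\}$. Let $\mu$ be
uniform. Under $\nu$ the state is uniform and independent of the joint action,
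which is uniform with probability $p\in(0,1]$ and is $(\bot,\bot)$ otherwise.
Since $\nu\ge p/144$, both forms of concentrability hold with $C=144/p$, for
every initial distribution.

In the local model, $w_i'$ is $0$ after $\bot$ and a fair bit after a guess.
Each agent guesses with $\nu$-probability $2p/3$, so $\epsilon_r=0$ and
$\epsilon_\Pb=4p/3$. The function
\[
f(x_i)=\frac{w_i}2+\frac\gamma4\,\one\{a_i\ne\bot\}
+\frac{\gamma^2}{4(1-\gamma)}\in[0,\Vm]
\]
is fixed by $\Tb^i$. With $\F_1=\F_2=\{f\}$ we get $\inh=\std=0$, so the right
side of~\eqref{eq:printed} tends to $0$. However, the centralized optimum earns
$1$ at every time $t\ge1$. A local policy earns at most $1/2$ in expectation,
because $b_{3-i}$ is independent of the state of agent $i$. Thus \emph{every}
local policy loses at least $\gamma/(2(1-\gamma))$, and~\eqref{eq:printed} fails
with probability one. For instance, with $\gamma=1/2$, $p=1$, $K=12$,
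$\delta=0.1$ and $n=10^9$, the loss is $1/2$ and the claimed bound is below
$0.17$. Averaging $Q^\pi$ over $d^\pi_\mu$ instead gives time $t$ the weight
$(1-\gamma)(t+1)\gamma^t$, which only increases the total gap.

Letting $p\to0$ keeps the loss fixed, while $C^\theta\epsilon_\Pb\to0$ for every
$\theta<1$. So no smaller power of $C$ can multiply $\epsilon_\Pb$
in~\eqref{eq:main}. The same conclusions hold for $\epsilon_r$. Delete $w_i$ and
pay $r_i=\frac12\one\{a_i=b_{3-i}\}$ immediately. Then $C=36/p$,
$\epsilon_\Pb=0$ and $\epsilon_r=p/3$, the local fixed point is
$\frac14\one\{a_i\ne\bot\}+\frac{\gamma}{4(1-\gamma)}$, and every local policy
loses at least $\Vm/2$.

\paragraph{A Rarely Sampled Action.} One agent has one state and two actions
$a,a'$, with rewards $1/2$ and $0$. Let $\nu(a')=p\le1/2$, so that $C=1/p$ and
$\epsilon_r=\epsilon_\Pb=0$. Let $\F=\{f\}$ with $f(a)=\Vm-1/2$ and $f(a')=\Vm$.
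Since $\gamma\Vm=\Vm-1$, we have $f-\T f=\one_{\{a'\}}$ and $\inh=\std=p$. The
greedy policy plays $a'$ and loses $\Vm/2$ for every $p$, while the limit
of~\eqref{eq:printed} is $2\sqrt{20p}/(1-\gamma)^2$. Letting $p\to0$ shows that
$\sqrt{\inh}$ needs the factor $\sqrt C$.

\paragraph{A Traveling Error.} The last game explains the per-step assumption
in Theorem~\ref{thm:std}. Chains are used for related purposes
in~\cite{scherrer,xie}, and a hard instance for last-iterate FQI appears
in~\cite{gaps}. Let $\gamma>1/2$. One agent has states $0,\dots,K+1$ and actions
\emph{stay} and \emph{go}, and starts at $0$. The pair $z=(0,\text{stay})$ pays
$0$ and remains at $0$. Every other pair pays $1$ and moves from $j$ to
$\min(j+1,K+1)$. Thus $Q^\star=\Vm-\one_{\{z\}}$.

Let $\nu$ put mass $1/2$ on $z$ and spread the rest according to the state
occupancy of the policy that always goes, with uniform actions. That policy
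maximizes the occupancy of $(0,\text{go})$ and of each state $j\ge1$,
so~\eqref{eq:conc} holds with $C=4$. Define
\[
E_0=\{(0,\text{go})\},\quad E_j=\{j\}\times\mathcal A\ \ (1\le j\le K),\quad
f_j=Q^\star-2\cdot\one_{E_j},\quad
\F=\{f_0,\dots,f_K,\T f_0,Q^\star\}.
\]
Then $\T f_j=Q^\star-2\gamma\one_{E_{j-1}}$ for $j\ge1$, while
$\T f_0=Q^\star-\gamma\one_{\{z\}}$ and $\T^2f_0=Q^\star$. As
$\nu(E_j)\le(1-\gamma)/2$, we get $\std\le2(1-\gamma)^3$.

The targets are noiseless. Against $\T f_j$, the function $f_{j-1}$ errs by
$2(1-\gamma)$ on $E_{j-1}$ and nowhere else, whereas every other member of $\F$
errs by $2\gamma$ there. So once the data meet every $E_j$, the iteration
started at $f_K$ ends at $f_0$. Its greedy policy stays forever and loses
$1/(1-\gamma)$. Now replace $\inh$ by $C\std$ in~\eqref{eq:printed}, and let
$n\to\infty$ and then $K\to\infty$. In the limit the right side is at most
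$\sqrt{640/(1-\gamma)}$, which is less than the loss when $1/(1-\gamma)>640$.

\paragraph{Comments on the Counterexamples.} Each failure can be traced to a
step in~\cite{zbr}. In the proof of their Lemma~3.1, the bias enters at every
iteration but is given the total weight $\gamma^{k-1}$ instead of
$\sum_{t<k}\gamma^t$, and a change of measure in $L^1$ is charged $\sqrt C$
instead of $C$. The same proof applies~\eqref{eq:conc} to distributions that
need not be discounted occupancies from $\mu$. Lastly, the factor $\sqrt C$ on
$\sqrt{\inh}$ is lost when their two lemmas are combined.

\section{Conclusions}

We showed that the printed guarantee for SCAM-FQI is false, and proved a
corrected one from a telescoping identity, an exponential-moment estimate and a
triangle inequality at the last iterate. The qualitative message of~\cite{zbr}
survives: the loss is governed by how well the local models match the joint one.
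That cost, however, cannot be removed by iterating longer.

\paragraph{Comments on Applicability.} Theorem~\ref{thm:main} keeps the inherent
error and the concentrability assumption of~\cite{zbr}, and uses coverage of
only two policies, $\pi^\star$ and $\pi^K$. For rich classes $\inh$ is typically
large, and Theorem~\ref{thm:std} is then the more useful statement, at the price
of per-step coverage. Both results concern finite classes, exact least squares
and i.i.d.\ data.

\end{document}
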